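# The area under a progressive barrier: how much constraint violation does nonlinear programming need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A progressive barrier admits infeasible trial points up to a threshold that decreases during the run. We ask how quickly this threshold may decrease. We measure violation by the distance to the feasible set, and call *area* the sum of the thresholds over all evaluations. The feasible set is known, and only evaluations of the objective are counted.

For every integer $D\ge2$ we construct nonlinear programs in $O(D^9)$ variables with a convex piecewise linear objective and a feasible starting point. Their constraints are smooth and satisfy the Mangasarian–Fromovitz qualification everywhere, and all their Clarke stationary points are global minimizers. To close half of the initial optimality gap on these problems with probability above $2^{-D}$, every randomized algorithm needs either more than $2^{D-2}$ evaluations or a total violation of order at least $D^{-2}$. This holds even if each evaluation also returns a subgradient.

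Conversely, for a Lipschitz objective bounded below on any closed feasible set, a derivative-free algorithm finds an approximate KKT point under every non-increasing barrier that starts below the stationarity radius and has a large enough polynomial area. On our problems, a constant threshold $\eta$ between $2^{-D}$ and a multiple of $D^{-2}$ therefore costs $1/\eta$ evaluations, up to factors polynomial in $D$. Finally, for convex objectives we give a feasible subgradient method whose cost is exponential in a power of the inverse tolerance, but independent of the dimension and of the feasible set.

**Keywords:** Progressive barrier, extreme barrier, open and closed constraints, derivative-free optimization, oracle complexity.

## 1 Introduction

The mesh adaptive direct search (MADS) algorithm of Audet and Dennis [1] handles constraints by an *extreme barrier*, which discards every infeasible trial point. In [2], the same authors drew on the filter of Fletcher and Leyffer [8] to define a *progressive barrier*, which tolerates violations up to a non-increasing threshold. The method has since been carried over to noisy problems [6] and to mesh-free direct search [3]. Constraints that may be violated during the run are called *open*, and the others *closed*. They are also known as relaxable and unrelaxable [13].

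One motivation given in [2] is the expectation that violating the constraints saves evaluations, for instance when a feasible method would have to creep along an irregular boundary. The asymptotic analysis of [2] cannot test this expectation, since it reaches the same Clarke stationarity conditions for both barriers. Nor does it indicate how much violation is useful, or what is lost by tightening the barrier too soon.

We study these questions for the problem

$$\min_{x\in\Omega} f(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is a Lipschitz black box, $\Omega$ is a known closed set, and a feasible point is given. This setting favors feasible methods, because they pay nothing to locate $\Omega$ or to follow its boundary. Indeed, polynomially many gradients at feasible points yield an approximately stationary point when $\nabla f$ is Lipschitz [19], and also when $\Omega$ is convex [4].

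Outside these two cases, we show that the cost is governed by the *area* under the barrier, that is, by the sum over all evaluations of the permitted distances to $\Omega$.

- First, a small area does not suffice. We construct problems of size polynomial in $D$ on which every algorithm, feasible or not, must accumulate a violation of order $D^{-2}$ or make more than $2^{D-2}$ evaluations (Theorem 3.8). This is our main result.
- Second, these problems satisfy the usual regularity assumptions. The objective is convex. The feasible set is star-shaped, is cut out of a polytope by $D$ concave $C^\infty$ inequalities, and satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere. Every approximate KKT point, at tolerances inverse polynomial in $D$, is nearly a global minimizer (Theorem 3.7). The curvature of the constraints is not polynomially bounded.
- Third, a polynomially large area always suffices to find an approximate KKT point, provided the barrier starts below the stationarity radius. The shape of the barrier is irrelevant, and neither derivatives nor a constraint qualification are needed (Theorem 3.1).
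- Fourth, for convex $f$ with subgradients, the cost of the extreme barrier is bounded independently of $n$ and $\Omega$ (Theorem 3.9). The relative tolerances in our lower bound must therefore shrink as $D$ grows.

The closest upper bounds are those of Buzaglo and Kornowski [4] for convex $\Omega$ and of Grimmer and Jia [10] for Lipschitz inequalities. In [10], trial points may lie as far from $\Omega$ as the stationarity radius. Our Theorem 3.1 combines known tools [7, 15, 18, 19], and serves to show that the lower bound is sharp in its dependence on the threshold.

Among lower bounds, Kornowski and Shamir [14] show that approaching an almost stationary point of a nonconvex Lipschitz function is exponentially hard. Ding and Yuan [5] prove an exponential bound for deterministic algorithms with nonconvex objectives on convex sets, and a bound of order $\varepsilon^{-2}$ for convex objectives on star-shaped sets. These results place no restriction on the trial points, so they do not measure the value of infeasibility. We borrow Nemirovski's device [16] of hiding affine pieces behind increasing offsets.

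Section 2 defines the area and describes the algorithm. Section 3 contains the analysis, and Section 4 discusses its limits.

## 2 A progressive barrier with a prescribed schedule

### 2.1 The barrier and its area

Norms are Euclidean and $n\ge2$. We make two assumptions.

**A1:** The set $\Omega$ is closed and known, and a point $x_1\in\Omega$ is given. Operations that do not evaluate $f$, including projections onto $\Omega$, are free.

**A2:** The function $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_1)-\inf_\Omega f\le\Gamma$.

Our constraint violation function is $h(x)=\operatorname{dist}(x,\Omega)^2$.

**Definition 2.1** *A barrier schedule is a sequence $\eta_1\ge\dots\ge\eta_N\ge0$. Its area is $\mathcal A=\sum_l\eta_l$. An algorithm obeys the schedule if it evaluates $f$ at most $N$ times, and its $l$-th evaluation is at a point where $h\le\eta_l^2$.*

Thus $\eta_l^2$ plays the role of the parameter $h^{\max}$ of [2]. The extreme barrier is the schedule of area zero.

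### 2.2 Approximate KKT points

Let $\partial f$ be the Clarke generalized gradient. Following Goldstein [9], put

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

Let $N_\Omega(x)$ be the limiting normal cone. We use three of its properties [17, 6.16, 6.28 and 6.14].

- If $x$ is a point of $\Omega$ nearest to $y$, then $y-x\in N_\Omega(x)$.
- The polar of $N_\Omega(x)$ is the Clarke tangent cone.
- Suppose that $\Omega$ is defined by finitely many $C^1$ inequalities and that MFCQ holds at $x$, meaning that some direction has a negative inner product with every active gradient. Then $N_\Omega(x)$ is the convex cone generated by the active gradients.

**Definition 2.2** *The residual of $x\in\Omega$ at radius $\delta$ is $\operatorname{res}_\delta(x)=\operatorname{dist}\big(0,\partial_\delta f(x)+N_\Omega(x)\big)$. The point $x$ is a $(\delta,\varepsilon)$-KKT point if $\operatorname{res}_\delta(x)\le\varepsilon$.*

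For convex $\Omega$, this is the residual of [4].

### 2.3 Description of the algorithm

The algorithm polls around a feasible center, as far out as the barrier permits.

> **Algorithm 2.3** (given a schedule and an integer $q\ge1$).
>
> For $k=1,2,\dots$, as long as $2qk\le N$ and the poll size $\Delta_k=\eta_{2qk}$ is positive:
>
> - **Poll.** Draw independent uniform unit vectors $d_1,\dots,d_q$, and compute
> $$\hat g_k=\frac{n}{2q\Delta_k}\sum_{i=1}^q\big(f(x_k+\Delta_kd_i)-f(x_k-\Delta_kd_i)\big)d_i .$$
> - **Update.** Put $\Lambda_k=\sqrt n\,L/\Delta_k$. Let $x_{k+1}$ be a point of $\Omega$ nearest to $x_k-\hat g_k/(2\Lambda_k)$.
>
> Return one of the points $x_{k+1}$, drawn with probability proportional to $\Delta_k$.

The schedule is non-increasing, so the algorithm obeys it.

## 3 Complexity analysis

Section 3.1 treats barriers of large area. Sections 3.2 to 3.4 construct the test problems and treat barriers of small area. Section 3.5 considers the extreme barrier, and Section 3.6 collects the results.

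### 3.1 A barrier with a large area

**Theorem 3.1** *Let A1 and A2 hold, let $\delta,\varepsilon>0$, and put $q=\lceil1200\,nL^2/\varepsilon^2\rceil$. Suppose that $\eta_1\le\delta$ and*

$$\mathcal A\ \ge\ 2q\Big(\delta+\frac{600\sqrt n\,L(\Gamma+2L\delta)}{\varepsilon^2}\Big).$$

*Then Algorithm 2.3 returns a $(\delta,\varepsilon)$-KKT point with probability at least $3/4$.*

*Proof.* Let $f_k(x)$ be the mean of $f$ over the ball of radius $\Delta_k$ about $x$. For a uniform unit vector $d$, it is known [7, 15] that

$$\nabla f_k(x)=\frac n{\Delta_k}\,\mathbb E\big[f(x+\Delta_kd)\,d\big]\in\partial_{\Delta_k}f(x).$$

Since $\mathbb E|\langle d,e\rangle|\le n^{-1/2}$ for every unit vector $e$, this gradient is $\Lambda_k$-Lipschitz.

The function $d\mapsto f(x+\Delta_kd)-f(x-\Delta_kd)$ is odd and $2L\Delta_k$-Lipschitz. By the Poincaré inequality on the sphere, its mean square is at most $4L^2\Delta_k^2/(n-1)$; compare [18]. As $\hat g_k$ is unbiased, the error $e_k=\hat g_k-\nabla f_k(x_k)$ satisfies $\mathbb E\|e_k\|^2\le2nL^2/q$.

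Put $s_k=x_{k+1}-x_k$. The projection gives

$$\langle\hat g_k,s_k\rangle+\Lambda_k\|s_k\|^2\le0,\qquad-\hat g_k-2\Lambda_ks_k\in N_\Omega(x_{k+1}).$$

It follows that

$$f_k(x_{k+1})\le f_k(x_k)+\frac{\|e_k\|^2}{\Lambda_k}-\frac{\Lambda_k}4\|s_k\|^2,\qquad\operatorname{res}_\delta(x_{k+1})\le\|e_k\|+3\Lambda_k\|s_k\|,$$

and hence that

$$\Delta_k\operatorname{res}_\delta(x_{k+1})^2\le74\,\Delta_k\|e_k\|^2+72\sqrt n\,L\big(f_k(x_k)-f_k(x_{k+1})\big).$$

We have $|f_k-f|\le L\Delta_k$ and $|f_k-f_{k+1}|\le L(\Delta_k-\Delta_{k+1})$. The differences $f_k(x_k)-f_k(x_{k+1})$ therefore sum to at most $\Gamma+2L\delta$. Monotonicity of the schedule gives $\mathcal A\le2q(\delta+\sum_k\Delta_k)$. Thus the expected squared residual of the output is at most

$$\frac{148\,nL^2}q+\frac{72\sqrt n\,L(\Gamma+2L\delta)}{\sum_k\Delta_k}\le\frac{\varepsilon^2}4 .$$

Markov's inequality completes the proof. ∎

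### 3.2 A family of test problems

Fix $D\ge2$, and put

$$T=2^D,\quad\alpha=\frac1D,\quad\beta=\frac\alpha{12},\quad L=41D^2,\quad\omega=\frac1{32T},\quad r=\frac\omega{4L}.$$

The feasible set will be a thin neighborhood of a union of simplices. The objective will depend on $T-1$ secret keys, which feasible evaluations reveal only one at a time. The main difficulty is to arrange this without creating stationary points.

**Vertices and cells.** Let $W=\{0,1\}^{3D}$ be the set of *labels*, and let $\circ$ and $*$ be two further letters. A *vertex* is a word of one of the forms

$$bw\quad\big(b\in(W\cup\{\circ\})^{j-1},\ w\in W,\ 1\le j\le D\big),\qquad\qquad a*\quad\big(a\in(W\cup\{\circ\})^D\big).$$

We write $|u|$ for the length of a word $u$ and $u_j$ for its $j$-th letter. The notation $a\preceq u$ means that $a$ is a prefix of $u$, possibly equal to $u$.

Given $s\in\{0,1\}^D$ and $w\in W^D$, put $a_j=w_j$ if $s_j=1$, and $a_j=\circ$ otherwise. The associated *cell* is

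$$F(s,w)=\{a_1\cdots a_{j-1}w_j:1\le j\le D\}\cup\{a*\}.$$

A cell has one vertex of each length $1,\dots,D+1$. It contains every vertex that is a prefix of one of its vertices.

**Keys.** Consider the complete binary tree of depth $D$, with leaves $0,\dots,T-1$ from left to right. Number its internal nodes $1,\dots,T-1$, so that the paths to leaves $i-1$ and $i$ separate at node $i$. Give node $i$ a *key* $K_i\in W$, and write $K=(K_1,\dots,K_{T-1})$.

A path from the root is spelled by writing $\circ$ for a left turn and $K_i$ for a right turn at node $i$. Let $b_i$ spell the path to node $i$, and put $y_i=b_iK_i$. Let $z_t$ be the spelling of the path to leaf $t$, followed by $*$. The following facts are immediate from the tree.

- The word $z_t$ depends only on $K_1,\dots,K_t$, and $y_i\preceq z_i$.
- We have $b_i\circ\preceq z_{i-1}$, and this $\circ$ is the last one in $z_{i-1}$.
- The length of $y_i$ and the positions of $\circ$ in it determine $i$.

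The vertices $y_i$ and $z_t$ are called *good*. A vertex $b_iw$ with $w\ne K_i$ is a *decoy at node $i$*. Every other vertex properly extends a decoy, and is called *dead*.

The vertices $y_i$ and $z_{i-1}$ have *rank* $i$, and vertices that are not good have rank $0$. The rank $\tau(F)$ of a cell is the largest rank of its vertices. The only cell of rank $T$ is the one containing $z_{T-1}$, which we denote by $F^*$.

**Profiles.** Put $\theta_j=(1+\alpha)^{j-1}$, so that $1\le\theta_j<3$ for $1\le j\le D+1$. Define

$$H(u)=\begin{cases}\theta_{|u|}&\text{if $u$ is good,}\\6D&\text{if $u$ is a decoy,}\\12D&\text{if $u$ is dead.}\end{cases}$$

Let $\chi_i(u)=H(u)$ if some prefix of $u$ is a decoy at node $i$, and $\chi_i(u)=0$ otherwise. To each vertex $v\ne z_{T-1}$ we attach the function

$$\psi_v(u)=\begin{cases}H(u)\,\mathbf 1[v\preceq u]&\text{if $v$ is not good,}\\[2pt]\theta_{D+1}\,\mathbf 1[u=v]+\chi_i(u)&\text{if }v=z_{i-1},\\[2pt]\theta_{|v|}\,\mathbf 1[u=v]+\theta_{|v|+1}\,\mathbf 1[b_i\circ\preceq u]+\chi_i(u)&\text{if }v=y_i.\end{cases}$$

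The *profile* of a cell $F\ne F^*$ is $\psi_F=\max_{v\in F}\psi_v$. The terms on each line have disjoint supports, and a vertex extending $b_i\circ$ is longer than $y_i$. Hence

$$0\le\psi_F\le H,\qquad\psi_F=H\text{ on }F,\qquad\psi_F(z_{T-1})=0.\tag{2}$$

**Lemma 3.2** *Let $K$ and $K'$ agree in their first $t\le T-1$ entries, and let $F$ have rank at most $t$ under $K'$. Then either $F$ has the same rank and profile under $K$ as under $K'$, or $F$ contains a vertex $y_i$ of $K$ with $i>t$.*

*Proof.* Suppose that $F$ contains no such $y_i$. It then contains no vertex $z_i$ of $K$ with $i>t$, because $y_i\preceq z_i$. Nor does it contain $z_t$, which is the same word under both key sequences and has rank $t+1$. So $F$ has rank at most $t$ under both.

Good vertices of rank at most $t$ depend only on the first $t$ keys, and so do their functions $\psi_v$. Thus $F$ has the same good vertices under $K$ and $K'$. Any other $v\in F$ is dead exactly when one of its proper prefixes is a vertex that is not good. Such a prefix lies in $F$, so the type of $v$ is also the same. This type determines $\psi_v$, which equals $H(v)$ at $v$ and $12D$ at the proper extensions of $v$. ∎

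**Mismatch functions.** The following functions do not involve the keys. For $1\le j\le D$ and $w\in W$, put

$$B_j(u)=\mathbf 1[\,|u|>j,\ u_j=\circ\,],\qquad Q_j(u)=\mathbf 1[\,|u|>j,\ u_j\in W\,],$$

$$M_{j,w}(u)=\begin{cases}\operatorname{ham}(u_j,w)&\text{if }|u|=j,\\8\operatorname{ham}(u_j,w)&\text{if }Q_j(u)=1,\\0&\text{otherwise,}\end{cases}$$

where $\operatorname{ham}$ is the Hamming distance. Then put

$$V_{j,0,w}=Q_j+M_{j,w},\qquad V_{j,1,w}=B_j+8M_{j,w}.$$

These functions take integer values in $[0,200D]$ and vanish on vertices shorter than $j$. Comparing letters one at a time shows that

$$V_{j,s_j,w_j}(u)=0\text{ for all }j\quad\Longleftrightarrow\quad u\in F(s,w).\tag{3}$$

We now realize all of these functions as linear forms in a space of small dimension.

**Lemma 3.3** *There are $n=O(D^9)$ and vectors $p_u$, indexed by the vertices and independent of $K$, that span $\mathbb R^n$, satisfy $\|p_u\|\le3D$, and have the following properties.*

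*(a) Each of $B_j$, $Q_j$ and $M_{j,w}$ extends to a linear form on $\mathbb R^n$ when $u$ is identified with $p_u$.*

*(b) For every $K$ and every $F\ne F^*$, there is a vector $g_F$, depending only on the pair $(F,\psi_F)$, such that $\|g_F\|\le L$ and*

$$\big|\langle g_F,p_u\rangle-(\psi_F(u)-1)\big|\le\beta\ \text{ for all }u,\qquad\langle g_F,p_u\rangle=H(u)-1+\beta\ \text{ for }u\in F.\tag{4}$$

*Proof.* Take orthonormal vectors $e_{b,\ell}$, indexed by a word $b$ and a length $\ell$. Put $\Phi_u=\sum_{b\preceq u}e_{b,|u|}$, where the sum includes the empty word. Then $\|\Phi_u\|^2\le D+2$.

Fix $K$ and a cell $F\ne F^*$ whose longest vertex is $a*$. Let $R$ consist of the empty word, the vertices of $F$, the $D$ words $a_1\cdots a_{j-1}\circ$, and also $y_i$ if $a*=z_{i-1}$. This set is closed under prefixes and has at most $2D+3$ elements. It contains $b_i$, $b_i\circ$ and $y_i$ whenever $F$ has a vertex of rank $i\ge1$.

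By the definition of the profiles, the number

$$\gamma(u)=\psi_F(u)-1+\beta\,\mathbf 1[u\in F]\ \in[-1,12D]$$

depends only on $|u|$ and on the longest prefix of $u$ in $R$. Telescoping along the prefixes in $R$, separately for each length, gives a vector $\Psi$ with $\langle\Psi,\Phi_u\rangle=\gamma(u)$ for all $u$. It has at most $(2D+3)(D+1)$ nonzero entries, each of modulus at most $12D+1$. Thus $\|\Psi\|^2\le821D^4$. Choose one such $\Psi$ for each pair $(F,\psi_F)$.

A profile is determined by $F$, by the set of its good vertices, and by at most one further label. Over all $K$, there are therefore $2^{O(D^2)}$ vectors $\Psi$ and $\Phi_u$. For $\zeta\in(0,1)$, the Johnson–Lindenstrauss lemma [11] gives a linear map $J$ into dimension $O(D^2/\zeta^2)$ such that

$$|\langle J\xi,J\xi'\rangle-\langle\xi,\xi'\rangle|\le\zeta\|\xi\|\|\xi'\|$$

for any two of these vectors, equal or not. Choose $\zeta$ of order $D^{-7/2}$, so that $|\langle J\Psi,J\Phi_u\rangle-\gamma(u)|\le\beta/2$ in all cases.

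Let $\pi_u$ have three blocks for each $j$. The first is $(u_j,1)\in\{0,1\}^{3D+1}$ if $|u|=j$, and zero otherwise. The second is $(u_j,1)$ if $Q_j(u)=1$, and zero otherwise. The third is $B_j(u)$. Put

$$p_u=(J\Phi_u,\ e_{|u|},\ \pi_u),\qquad g_F=(J\Psi,\ \kappa,\ 0).$$

Here $e_\ell$ is a coordinate vector of $\mathbb R^{D+1}$, and $\kappa_\ell=\gamma(u)-\langle J\Psi,J\Phi_u\rangle$ for the vertex $u\in F$ of length $\ell$.

Property (a) holds because $\operatorname{ham}(u_j,w)$ is linear in $(u_j,1)$. Since $|\kappa_\ell|\le\beta/2$, the product $\langle g_F,p_u\rangle$ equals $\gamma(u)$ on $F$ and is within $\beta$ of it elsewhere. This is (4). Moreover,

$$\|p_u\|^2\le2(D+2)+1+D(3D+1)\le9D^2,\qquad\|g_F\|^2\le1642D^4+1\le L^2.$$

Finally, restrict to the span of the $p_u$ and project each $g_F$ orthogonally onto it. ∎

Fix a convex $C^\infty$ function $\varphi$ with $\varphi(1)=1$, $\varphi'<0$ on $(-\infty,2)$, and $\varphi=0$ on $[2,\infty)$. Put

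$$\rho_j=\frac r{7D}\,(1000D)^{j-D},\qquad1\le j\le D.$$

**Definition 3.4** *Let $P$ be the convex hull of the origin and all the $p_u$. The test problem with keys $K$ has starting point $0$, feasible set*

$$\Omega=\{x\in P:c_j(x)\le0,\ 1\le j\le D\},\qquad c_j(x)=1-\sum_{s\in\{0,1\},\,w\in W}\varphi\Big(\frac{V_{j,s,w}(x)}{\rho_j}\Big),$$

*and objective*

$$f_K(x)=\max\Big\{-\frac18,\ \max_{F\ne F^*}\big(\langle g_F,x\rangle-\omega\,\tau(F)\big)\Big\}.$$

*An evaluation returns $f_K(x)$ and the gradient of the first piece that attains the maximum. The cells are ordered independently of $K$, and the constant piece comes last.*

The set $\Omega$ does not depend on $K$, and each $c_j$ is concave and $C^\infty$. The function $f_K$ is convex and $L$-Lipschitz.

Call $(s,w)$ *live* for $c_j$ at $x$ if $V_{j,s,w}(x)<2\rho_j$. At a feasible point, each $c_j$ has a live pair, and $\nabla c_j(x)$ is a positive combination of the gradients of the live forms. Also,

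$$c_j(x)=0\quad\Longrightarrow\quad V_{j,s,w}(x)\ge\rho_j\ \text{ for all }s,w.\tag{5}$$

Let $S_F$ be the convex hull of the origin and the points $p_u$, $u\in F$.

**Lemma 3.5** *The set $\Omega$ is compact, is star-shaped about $0$, and satisfies MFCQ everywhere. Each of its points is within distance $r$ of some $S_F$. Furthermore, $f_K(0)=0$ and $\min_\Omega f_K=-1/8$.*

*Proof.* The forms $V_{j,s,w}$ are nonnegative on $P$, so moving toward $0$ does not increase any $c_j$. Choose an interior point $x^\circ$ of $P$ so close to $0$ that $V_{j,s,w}(x^\circ)<\rho_j$ for all $j,s,w$. Let $x\in\Omega$. By (5), every active $c_j$ has a negative derivative in the direction $x^\circ-x$. So does every active facet inequality of $P$. This is MFCQ.

Write $x=\sum\lambda_up_u$ with $\lambda\ge0$ and $\sum\lambda_u\le1$. Choose a live pair $(s_j,w_j)$ for each $j$. By (3), the vertices outside $F(s,w)$ have total weight at most $2\sum_j\rho_j$. Deleting them moves $x$ by at most $6D\sum_j\rho_j\le r$.

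A cell with $s_1=1$ and $w_1\ne K_1$ has rank $0$, so $f_K(0)=0$. The point $p_{z_{T-1}}$ is feasible by (3), and $f_K=-1/8$ there by (2) and (4). ∎

### 3.3 The KKT points of the test problems

At each feasible point, we look for a transfer of weight that increases the total weight, increases no profile, and respects the active constraints.

**Lemma 3.6** *Let $x=\sum\lambda_up_u\in\Omega$, with $\lambda\ge0$ and $\sum\lambda_u\le1$. There are coefficients $\mu_u$ such that*

1. *$\sum|\mu_u|\le3$, $\ \alpha/2\le\sum\mu_u\le1$, and $\mu_u<0$ only if $\lambda_u>0$;*
2. *$\sum\mu_uV_{j,s,w}(u)\le0$ whenever $c_j(x)=0$ and $(s,w)$ is live for $c_j$;*
3. *$\sum\mu_u\psi_F(u)\le0$ for every $F\ne F^*$.*

*Proof.* Call $u$ *present* if $\lambda_u>0$. We walk down the tree from the root to select a target $u^+$, a source $u^-$ and a set $E$ of present decoys. Initially $E$ is empty.

*The walk.* At step $j$ we are at a node $i$ with $|b_i|=j-1$. Among the vertices of length at least $j$, those that extend $b_i$ are *local*, and the others are *strays*. We maintain the invariant that the strays have total weight at most $\rho_j/(1000D)$. It holds at the root, where there are no strays. Under the invariant, the strays contribute at most $\rho_j/5$ to each of $Q_j(x)$, $M_{j,w}(x)$ and $V_{j,s,w}(x)$.

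Apply the first of the following rules whose condition holds.

**(a)** *Every present local vertex has the prefix $y_i$.* Then $V_{j,1,K_i}(x)\le\rho_j/5$, so $c_j(x)<0$. Turn right. No present vertex becomes a stray.

**(b)** *Some present vertex properly extends a decoy at node $i$.* Let $u^-$ be that vertex and $u^+$ that decoy, and stop.

**(c)** *Either $c_j(x)<0$, or every live pair for $c_j$ has the label $K_i$.* Since (a) and (b) fail, some present vertex extends $b_i\circ$ or is a decoy at node $i$. Let $u^-$ be that vertex, let $u^+=y_i$, and stop.

**(d)** *In the remaining case,* $c_j(x)=0$ and $M_{j,w'}(x)<2\rho_j$ for some $w'\ne K_i$. The proper extensions of $y_i$ then have total weight less than $\rho_j/4$. Since (b) fails,

$$Q_j(x)<\rho_j/4+\rho_j/5<\rho_j/2 .$$

By (5) with $s=0$, we get $M_{j,w}(x)>\rho_j/2$ for every $w$. In particular, no pair $(1,w)$ is live.

Taking $w=K_i$, we see that some present local vertex has $M_{j,K_i}>0$. Since (b) fails, it is a decoy at node $i$. Add it to $E$ and turn left. The strays now weigh at most $\rho_j/(1000D)+\rho_j/4\le\rho_j$, so the invariant persists.

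If the walk reaches leaf $t$, let $u^+=z_t$. If $E$ is then empty, we have $t=T-1$, and we take $\mu=\mathbf 1_{u^+}$. Otherwise let $u^-$ be the last element added to $E$, which is a decoy at node $t+1$.

Whenever $u^-$ is defined, take

$$\mu=(1+\alpha)\,\mathbf 1_{u^+}-\mathbf 1_{u^-}-\frac{\alpha^2}2\,\mathbf 1_E .$$

Property 1 follows from $|E|\le D$.

*Property 2.* Let $c_j$ be active, and let $V$ be one of its live forms. Since $V\ge0$ on the vertices, there is nothing to prove if $V(u^+)=0$. This is the case when $j>|u^+|$.

If $j<|u^+|$, the walk passed step $j$ by rule (d). Then $u^+_j=\circ$ and $V=V_{j,0,w}$ for some $w$, so again $V(u^+)=0$. If $j=|u^+|$, the walk stopped at step $j$. Under rule (c) we have $V(u^+)=0$, and under rule (b) we have $V(u^-)\ge8V(u^+)$.

*Property 3.* For $u^+=z_{T-1}$, this follows from (2). Otherwise it suffices to prove, for every vertex $v\ne z_{T-1}$, that

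$$(1+\alpha)\,\psi_v(u^+)\le\psi_v(u^-)+\frac{\alpha^2}2\sum_{e\in E}\psi_v(e).\tag{6}$$

Indeed, one applies (6) to a vertex $v\in F$ with $\psi_v(u^+)=\psi_F(u^+)$, and uses $\psi_v\le\psi_F$ on the right.

Suppose first that $v=y_k$ and $b_k\circ\preceq u^+$. Then $\psi_v(u^+)=\theta_{|v|+1}<3$. The walk turned left at node $k$, so $E$ contains a decoy $e$ at that node, and

$$\frac{\alpha^2}2\psi_v(e)=3\alpha\ge\alpha\,\psi_v(u^+).$$

The source either extends $b_k\circ$ or equals $e$. In both cases $\psi_v(u^-)\ge\psi_v(u^+)$, and (6) follows.

For any other $v$ with $\psi_v(u^+)>0$, there are three possibilities.

- The target is a decoy at node $i$. Then $v$ is $u^+$, $y_i$ or $z_{i-1}$. In each case $\psi_v(u^+)=6D$ and $\psi_v(u^-)=12D$.
- The target is $y_i$. Then $v=y_i$ and $\psi_v(u^+)=\theta_{|v|}$, while $\psi_v(u^-)$ equals $(1+\alpha)\theta_{|v|}$ or $6D$.
- The target is $z_t$. Then $v=z_t$ and $\psi_v(u^+)<3$, while $\psi_v(u^-)=6D$.

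Each possibility satisfies (6). ∎

**Theorem 3.7** *Let $0\le\delta\le1/(32L)$. For every $K$ and every $x\in\Omega$,*

$$f_K(x)>\min_\Omega f_K+L\delta\quad\Longrightarrow\quad\operatorname{res}_\delta(x)\ge\frac1{96D^2}.$$

*Moreover, every Clarke stationary point of a test problem is a global minimizer.*

*Proof.* Take $\mu$ from Lemma 3.6, and put

$$m=\sum_u\mu_u,\qquad d=\sum_u\mu_up_u-mx.$$

Then $\|d\|\le12D$. For small $t>0$, the point $x+td$ has the coefficients $(1-tm)\lambda_u+t\mu_u$. These are nonnegative and sum to at most $1$, so $x+td\in P$. Property 2 and the inequalities $V_{j,s,w}(x)\ge0$ give $\langle\nabla c_j(x),d\rangle\le0$ for every active $c_j$. By MFCQ, $d$ is polar to $N_\Omega(x)$.

By hypothesis, the constant piece of $f_K$ is not active within distance $\delta$ of $x$. If the piece of a cell $F$ is active within that distance, then $\langle g_F,x\rangle\ge-1/8-L\delta\ge-1/4$. By (4) and properties 1 and 3,

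$$\langle g_F,d\rangle\le-m+3\beta+\frac m4\le-\frac m4\le-\frac1{8D}.$$

The set $\partial_\delta f_K(x)$ is the convex hull of these vectors $g_F$. Every element of $\partial_\delta f_K(x)+N_\Omega(x)$ thus has inner product at most $-1/(8D)$ with $d$, which gives the bound on the residual.

For $\delta=0$, the argument provides a Clarke tangent direction of strict descent at every point that is not a global minimizer. ∎

### 3.4 A barrier with a small area

The next theorem applies to every algorithm. The algorithm may know $\Omega$ and the entire construction except for $K$. It may be randomized, and it may place its trial points anywhere in $\mathbb R^n$.

**Theorem 3.8** *Let $K$ be uniform on $W^{T-1}$. Suppose that an algorithm evaluates $f_K$ at $x_1,\dots,x_N$, where $N$ may be chosen adaptively, and returns $\hat x\in\Omega$. Then the three inequalities*

$$f_K(\hat x)<-\frac1{32},\qquad N\le2^{D-2},\qquad\sum_{l=1}^N\operatorname{dist}(x_l,\Omega)\le\frac1{512L}$$

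*hold together with probability at most $2^{-D}$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Treat $\hat x$ as a final trial point $x_{N+1}$.

*A simulated run.* For $t\le T-1$, consider all cells that have rank at most $t$ under some key sequence beginning with $K_1,\dots,K_t$. By Lemma 3.2, the affine piece of such a cell is the same under all the sequences for which this happens. Let $f^t$ be the maximum of these pieces and $-1/8$. It depends only on $K_1,\dots,K_t$. Its pieces include all those of $f_K$ with rank at most $t$.

Run the algorithm with the following answers. Put $t_0=0$. When $x_l$ is proposed, set

$$t_l=t_{l-1}+1+\big\lfloor\operatorname{dist}(x_l,\Omega)/r\big\rfloor .$$

If $t_l\ge T$, abort. Otherwise return $f^{t_l}(x_l)$ and the gradient of its first maximizing piece. At most $T-1$ points are answered.

Let $F_l$ be the first cell whose simplex is nearest to $x_l$. Let $F_l'$ be the cell of the returned piece, if that piece is not the constant one. Call the run *lucky* if, for some answered point, either

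- $F_l$ contains a vertex $y_i$ with $i>t_{l-1}$, or
- $F_l'$ contains a vertex $y_i$ with $i>t_l$.

*Lucky runs are rare.* Reveal the keys in order, as the simulation needs them. The cell $F_l$ is determined once $K_1,\dots,K_{t_{l-1}}$ are revealed, and $F_l'$ once $K_1,\dots,K_{t_l}$ are revealed. At either moment, the remaining keys are independent and uniform.

A given vertex can equal $y_i$ for only one index $i$, and only if its last letter is $K_i$. A cell has $D$ vertices that end in a label. Each of the two events above therefore has probability at most $D/8^D$ for each $l$. The run is lucky with probability at most $2DT/8^D\le2^{-D}$.

*In the other runs, the answers are correct.* Consider an answered point $x_l$ of a run that is not lucky. Since $y_i\preceq z_i$, we have

$$\tau(F_l)\le t_{l-1}+1\le t_l<T .$$

Let $x'$ be the point of $S_{F_l}$ nearest to $x_l$. By (2) and (4),

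$$\langle g_{F_l},x'\rangle\ge0,\qquad\langle g_{F_l},x'\rangle\ge\langle g_F,x'\rangle\quad\text{for all }F\ne F^*.\tag{7}$$

Put $\nu=\operatorname{dist}(x_l,\Omega)/r$. Lemma 3.5 gives $\|x_l-x'\|\le(\nu+1)r$. If $F\ne F^*$ has rank greater than $t_l$, then (7) yields

$$\langle g_F-g_{F_l},x_l\rangle\le2L(\nu+1)r=\frac\omega2(\nu+1)<\omega\big(1+\lfloor\nu\rfloor\big)\le\omega\big(\tau(F)-\tau(F_l)\big).$$

So no piece of $f_K$ with rank greater than $t_l$ is active at $x_l$. The remaining pieces of $f_K$ all occur in $f^{t_l}$. By Lemma 3.2, the piece returned by the simulation is one of them. It is therefore the first maximizing piece of $f_K$, and the simulated answer is the true one.

*Conclusion.* Unless the simulated run is lucky, it coincides with the true run until it aborts or ends. Suppose that the true run satisfies the last two inequalities of the theorem. Since $1/r=128LT$, the counters satisfy

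$$t_l\le N+1+\frac1{512Lr}\le\frac T2+1\le T-1\qquad(l\le N+1).$$

So the simulation does not abort. Applying (7) to $x_{N+1}=\hat x\in\Omega$ gives

$$f_K(\hat x)\ge-Lr-\omega(T-1)\ge-\omega T=-\frac1{32}.\qquad∎$$

### 3.5 The extreme barrier

The relative tolerance in Theorem 3.7 shrinks as $D$ grows. We now show that this cannot be avoided for convex objectives. The method below aggregates subgradients, as bundle methods do [12], but it keeps a separate aggregate for each step of a projected path.

**Theorem 3.9** *Let A1 and A2 hold, let $f$ be convex, and let $\delta>0$ and $0<\varepsilon\le L$. There is a deterministic algorithm that requests subgradients only at points of $\Omega$, and finds a $(\delta,\varepsilon)$-KKT point within*

$$\Big(1+\frac\Gamma{L\delta}\Big)\Big(\frac{2L}\varepsilon\Big)^{CL^2/\varepsilon^2}$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* Scale $f$ so that $L=1$. Put

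$$k=\lceil32/\varepsilon^2\rceil,\qquad\sigma=\frac\delta{2k},\qquad\kappa=\frac{\sigma\varepsilon^2}{16},\qquad\ell(x,g)=\langle g,x\rangle-\frac\sigma2\|g\|^2 .$$

We describe the work done at one feasible center, which we translate to the origin. Let $G$ be the convex hull of the subgradients collected for this center, beginning with one at the center itself.

*The path.* Put $x_0=0$. For $j=0,\dots,k-1$, let $g_j$ maximize $\ell(x_j,\cdot)$ over $G$, and let $x_{j+1}$ be a point of $\Omega$ nearest to $x_j-\sigma g_j/2$. The step $s_j=x_{j+1}-x_j$ satisfies

$$\langle g_j,s_j\rangle\le-\|s_j\|^2/\sigma,\qquad\|s_j\|\le\sigma,\qquad-g_j-2s_j/\sigma\in N_\Omega(x_{j+1}).$$

Every such path stays within $\delta/2$ of the center, and subgradients will be collected only on these paths. Hence $G\subseteq\partial_\delta f(x_{j+1})$. If ever $\|s_j\|\le\sigma\varepsilon/2$, then $x_{j+1}$ is a $(\delta,\varepsilon)$-KKT point and we stop.

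Otherwise, obtain $g'\in\partial f(x_k)$ and add it to $G$. Call an index $j$ *stale* if

$$\langle g-g_j,\ x_j-\sigma g_j\rangle>\kappa\quad\text{for some }g\in G.$$

*No index is stale.* For all $j$ and all $g\in G$, we then have

$$\begin{aligned}\ell(x_{j+1},g)&\le\ell(x_j,g_j)+\kappa-\frac\sigma2\|g-g_j\|^2+\langle g,s_j\rangle\\&\le\ell(x_j,g_j)+\kappa-\frac{\|s_j\|^2}{2\sigma}\ \le\ \ell(x_j,g_j)-\kappa .\end{aligned}$$

Thus $\ell(x_k,g')\le-k\kappa\le-2\sigma$. By convexity, $f(x_k)\le f(0)+\langle g',x_k\rangle\le f(0)-\sigma$. We take $x_k$ as the new center. There are at most $1+\Gamma/\sigma$ centers.

*Some index is stale.* Let $j$ be the first one. Keep the path up to $x_j$, recompute $g_j$ and everything after it, and repeat the tests above.

Moving the old $g_j$ a fraction $\varepsilon^2/64$ of the way toward a violating $g$ shows that $\ell(x_j,g_j)$ increases by at least $\sigma\varepsilon^4/2048$. On the unit ball, $\ell(x_j,\cdot)$ varies by at most $(2k+1)\sigma$. Let $n_j$ count the times that $j$ has been the first stale index since $x_j$ was last computed. Then $n_j\le b:=2048(2k+1)/\varepsilon^4$.

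Each recomputation increases $(n_0,\dots,n_{k-1})$ in the lexicographic order. A center therefore costs at most $1+(b+1)^k$ evaluations, and the bound follows. ∎

### 3.6 A hierarchy of complexity results

Put $\delta_D=1/(32L)$ and $\varepsilon_D=1/(100D^2)$. Say that an algorithm *solves* a test problem if it returns $\hat x\in\Omega$ with $f_K(\hat x)\le-1/16$, which closes half of the initial gap. By Theorem 3.7, every $(\delta_D,\varepsilon_D)$-KKT point is such a solution.

**Corollary 3.10** *There is an absolute constant $C$ such that the following statements hold for the test problems, for every $D\ge2$.*

*-i- Under any schedule with $\eta_1\le\delta_D$ and $\mathcal A\ge CD^{28}$, Algorithm 2.3 solves every test problem with probability at least $3/4$, using function values only.*

*-ii- For any algorithm that obeys a schedule with $\mathcal A\le1/(512L)$ and $N\le2^{D-2}$, there is a test problem that it solves with probability at most $2^{-D}$, even if it uses the subgradients.*

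*-iii- Let $2^{-D}\le\eta\le\delta_D$. The least number $N(\eta)$ of evaluations with which every test problem can be solved with probability $3/4$ under the constant barrier $\eta$ satisfies*

$$\frac1{CD^2\,\eta}\le N(\eta)\le\frac{CD^{28}}\eta .$$

*-iv- Under the extreme barrier, the same task requires more than $2^{D-2}$ evaluations.*

*All four statements remain true if the task is to find a $(\delta_D,\varepsilon_D)$-KKT point.*

*Proof.* With $n=O(D^9)$, $L=41D^2$ and $\Gamma=1/8$, the area required by Theorem 3.1 is $O(n^{3/2}L^3\varepsilon_D^{-4})=O(D^{28})$. This proves -i-. Statement -ii- follows from Theorem 3.8 by averaging over $K$. Statements -iii- and -iv- follow from the first two, because $\eta\ge2^{-D}$ implies $1/(512L\eta)\le2^{D-2}$. ∎

Taking $\eta=2^{-D}$ with $D$ large gives $N(\eta)=1/\eta$ up to powers of $\log(1/\eta)$. Thus the exponent of the threshold in Theorem 3.1 cannot be improved by any bound that is polynomial in the other parameters.

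## 4 Discussion

The expectation in [2] that infeasible trial points save evaluations holds in a strong form. It holds with a known feasible set, a feasible starting point, a convex objective, MFCQ, and no Clarke stationary points besides the global minimizers. On the test problems, the saving is proportional to the permitted violation over an exponentially wide range, up to polynomial factors.

For the design of barriers, the quantity to monitor is $\sum\sqrt{h^{\max}}$, summed over the evaluations. Theorem 3.8 also covers adaptive rules such as that of MADS with a progressive barrier, provided that every point where $f$ is evaluated is counted, including those rejected afterwards. The upper bound concerns Algorithm 2.3, and we claim no such bound for MADS.

The results are worst-case statements about the number of evaluations. Projections onto $\Omega$ may be expensive, the polytope $P$ may have exponentially many facets, and the constraints $c_j$ bend on exponentially small scales.

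Two gaps remain. The necessary and the sufficient areas in Corollary 3.10 differ by a polynomial factor, which we have not optimized. For the extreme barrier with convex $f$ and $\Gamma/(L\delta)=4$, Theorems 3.8 and 3.9 place the logarithm of the worst-case cost between the orders $(L/\varepsilon)^{1/4}$ and $(L/\varepsilon)^2\log(2L/\varepsilon)$. We do not know the correct exponent.
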